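# How Fast Can Deep Q-Networks Grow under Output-Layer Clipping? Exact Exponents at Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramaswamy, Bhatnagar and Saxena proposed training networks with bounded activations by clipping the gradient of the output layer only. They claimed that this keeps all weights bounded, so that Deep Q-Learning needs no target network. We show that the claim is false, and we determine the best growth exponents that can replace it. Let $T$ be one plus the sum of the step sizes used so far. The $k$-th hidden layer, counted from the output, has norm $O(T^{3\cdot 2^{k-1}})$. It has norm $O(T^{2^{k-1}})$ if the output layer stays bounded. Both bounds are attained up to logarithmic factors, at every depth and in all layers at once. In our examples, each hidden layer grows like the square of the hidden layer above it. The second bound is attained on-policy, with an analytic activation, while the output layer converges and all Q-values stay bounded. The examples cover every clipping constant, every discount factor in $(0,1)$ and all sufficiently small Robbins–Monro step sizes. For saturating activations such as tanh and step sizes of order $1/n$, the upper exponent improves to $(3/2)^k$. This is sharp for one hidden layer.

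## 1 Introduction

Deep Q-Learning fits a neural network to targets computed from the network's own predictions [2]. This feedback makes it hard to control the size of the weights. Asymptotic analyses therefore often assume that the weights are almost surely bounded. The assumption appears in [3], and again in a recent study of whether target networks are needed [4].

Ramaswamy, Bhatnagar and Saxena [1] proposed a way to enforce it. They use squashing (bounded) activations, clip the output-layer gradient, and leave the other gradients unchanged. With bounded activations, the gradient of a hidden layer is controlled by the layers between it and the output. Their argument is that clipping stabilizes the output layer, and that stability then passes backwards through the network.

The gradient bound is correct, but the stability argument is not. It applies the Hoeffding–Azuma inequality to the upper tail of an increasing submartingale, where the inequality does not hold. It also infers boundedness over all time from boundedness over each finite horizon. What survives is a finite-horizon moment bound [1, Lemma 7], with an unspecified dependence on the horizon.

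In this paper we find the optimal exponents in that dependence. A direct induction over the layers gives exponents that double at each layer. This induction appears wasteful, since it treats every update as having the largest possible size and the same direction. We show that it loses only logarithmic factors.

### 1.1 Our Contributions and Relevance to Literature

Divergence of bootstrapped methods is classical. Off-policy linear examples appear in [5, 6]. Tsitsiklis and Van Roy [7] gave an on-policy example that pairs a rotating Markov chain with a spiral-shaped approximator. Brandfonbrener and Bruna [8] extended it to a broad class of non-reversible chains. Those on-policy examples use specially built approximators whose values diverge. We borrow the rotating chain from [7], and the way of inflating an output layer from [5, 6].

Weights can also diverge in supervised learning with squashing activations [9]. However, by Cauchy–Schwarz, the gradient flow of a nonnegative loss moves only $O(\sqrt T)$ in time $T$. This also covers mean on-policy temporal-difference dynamics on a reversible chain, which form a gradient flow [10]. Clipping every layer gives $O(T)$; see [11] for stability bounds under full clipping. Growth of the weights that feed periodic activations has been observed experimentally in reinforcement learning [12]. We know of no earlier lower bound for these algorithms whose growth exponent increases with depth.

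**Exact exponents:** Under the assumptions of [1], the worst-case exponent is $1$ for the output layer and $3\cdot2^{k-1}$ for the $k$-th hidden layer (Theorems 1 and 2). In particular, Lemmas 4 and 5 and Theorem 1 of [1] fail for Q-Learning.

**A stable output layer is not enough:** If the output layer is bounded, the worst-case exponent is exactly $2^{k-1}$. This refutes the principle behind [1, Lemma 6]. For instance, take five hidden layers and step sizes $c(n+1)^{-3/4}$. The input layer can then grow like $n^4/\log^{32}n$ while the output layer converges. Clipping is known to introduce bias [13], and in our example that bias sustains the growth.

**Saturating activations:** The deep examples use oscillating activations, which the assumptions of [1] allow. For sigmoid, tanh and the tGELU activation of [1], we prove the smaller upper exponent $(3/2)^k$ when the step sizes decay fast enough. A single tanh neuron attains the exponent $3/2$ (Theorem 3).

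## 2 Definitions and notations

Time indices are written in parentheses, and all norms are Euclidean. The letters $c,C$ denote positive constants that may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$. The history before the $n$-th sample is $\mathcal F(n)$.

For step sizes $0<a(n)\le1$, the **elapsed time** and the **growth scales** are
$$T(n)=1+\sum_{m<n}a(m),\qquad \Lambda_\beta(n)=\frac{T(n)^\beta}{\log^2(8T(n))},\quad \beta\in\{1,3\}.$$
On $[1,\infty)$, the logarithmic derivative of $t^\beta/\log^2(8t)$ is $\asymp1/t$. Also $T(m+1)\le 2T(m)$. Hence $\Lambda_\beta$ is increasing, and comparison with an integral gives, for fixed $j\ge1$,
$$1+\sum_{m<n}a(m)\frac{\Lambda_\beta(m)^j}{T(m)}\asymp\Lambda_\beta(n)^j.\tag{1}$$

Let $\zeta(m)$ be martingale differences with $|\zeta(m)|\le c(m)$, where $c(m)$ is deterministic and square summable. Then $\sum\zeta(m)$ converges almost surely, and **Doob's inequality** [14] gives
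$$\Pr\Big(\sup_n\Big|\sum_{m<n}\zeta(m)\Big|>\epsilon\Big)\le\epsilon^{-2}\sum_m c(m)^2.\tag{2}$$
If this supremum is at most $\epsilon$ and $\Lambda(m)$ is positive and increasing, **summation by parts** gives
$$\Big|\sum_{m<n}\Lambda(m)\zeta(m)\Big|\le2\epsilon\Lambda(n).\tag{3}$$

All our examples use the **random scale** $\tau=e^{-Z}$, where $Z$ has density $(1+z)^{-2}$ on $[0,\infty)$. Thus $\Pr(\tau\le t)=1/(1+\log(1/t))$ for $0<t\le1$.

## 3 Network architecture, loss derivatives and upper bounds

We number the $L$ hidden layers backwards from the output:
$$h_{L+1}=x,\qquad z_k=W_kh_{k+1}+u_k,\qquad h_k=\sigma(z_k),\qquad Q(x,\cdot)=Vh_1+b.$$
Put $\theta_0=(V,b)$ and $\theta_k=(W_k,u_k)$. Let $\lambda>0$ be the clipping constant and $\gamma\in[0,1]$ the discount factor. Apart from the normalization $a(n)\le1$, the following assumptions are those of [1].

**Assumption 1.** The activation $\sigma$ is twice continuously differentiable, and $\sigma$ and $\sigma'$ are bounded.

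**Assumption 2.** The state space is compact, the action set is finite, and the reward $r$ is bounded.

**Assumption 3.** We have $\|\theta(0)\|\le\lambda$, $0<a(n)\le1$, $\sum a(n)=\infty$ and $\sum a(n)^2<\infty$.

For a sampled transition $(x,\alpha,x')$, define
$$\delta=r(x,\alpha)+\gamma\max_{\alpha'}Q(x',\alpha')-Q(x,\alpha),\qquad \Delta_k=2\delta\,\nabla_{\theta_k}Q(x,\alpha).$$
The algorithm of [1] is
$$\begin{aligned}\theta_0(n+1)&=\theta_0(n)+a(n)\frac{\Delta_0(n)}{\max\{1,\|\Delta_0(n)\|/\lambda\}},\\ \theta_k(n+1)&=\theta_k(n)+a(n)\Delta_k(n),\qquad 1\le k\le L.\end{aligned}\tag{4}$$
Our upper bounds hold for arbitrary sequences of transitions. Our lower bounds use independent transitions from one fixed distribution. Their proofs use only conditional means and pointwise bounds of the updates, so they also cover mini-batch averages of (4).

Call $\sigma$ **saturating** if $z\sigma'(z)$ is bounded.

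**Lemma 1.** *For $k\ge1$,*
$$\|\Delta_k\|\le C(1+\|\theta_0\|)^2\prod_{1\le j<k}\|\theta_j\|,$$
*where $C$ depends polynomially on $\sup|\sigma'|$. If $\sigma$ is saturating, then $|\langle\theta_k,\Delta_k\rangle|$ satisfies a bound of the same form.*

*Proof.* All the $h_j$ are bounded, so $|\delta|\le C(1+\|\theta_0\|)$. The chain rule gives
$$\|\nabla_{h_k}Q\|\le(\sup|\sigma'|)^{k-1}\|\theta_0\|\prod_{1\le j<k}\|\theta_j\|.$$
The derivative of $h_k$ with respect to $\theta_k$ has norm at most $C\sup|\sigma'|$. This proves the first claim. The second follows from the identity
$$\langle\theta_k,\nabla_{\theta_k}Q\rangle=\sum_i\frac{\partial Q}{\partial h_{k,i}}\,\sigma'(z_{k,i})\,z_{k,i}.\qquad\square$$

**Theorem 1.** *Under Assumptions 1–3, every run of (4) satisfies*
$$\|\theta_0(n)\|\le\lambda T(n),\qquad\|\theta_k(n)\|\le C\,T(n)^{3\cdot2^{k-1}}\quad(1\le k\le L),$$
*where $C$ depends polynomially on $\sup|\sigma'|$. On any run with bounded $\theta_0$, we have $\|\theta_k(n)\|=O(T(n)^{2^{k-1}})$.*

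*Proof.* The bound on $\theta_0$ follows from clipping. Let $S(n)=1+\sum_{m<n}a(m)(1+\|\theta_0(m)\|)^2$. Suppose that $\|\theta_j\|\le CS^{2^{j-1}}$ at all times, for $1\le j<k$. Since $S$ is increasing, Lemma 1 gives
$$\|\theta_k(n)\|\le\lambda+C\,S(n)\cdot S(n)^{2^{k-1}-1}\le C\,S(n)^{2^{k-1}}.$$
By induction this holds for every $k$. Finally, $S\le CT^3$ always, and $S=O(T)$ if $\theta_0$ is bounded. $\square$

## 4 Averaging over a rotating state

The lower bounds rest on the following mechanism. Suppose the next state is a small shift of the current one. When the shift is comparable to the wavelength of $Q$, the error $\delta$ is correlated with $\partial_xQ$. That derivative contains the same factors $\sigma'(z_j)$ as the weight gradients. A shift of random scale $\tau$ matches any given wavelength with only logarithmically small probability. If the activation rises over a longer interval than it falls, the correlation survives averaging in every layer. This section makes that precise.

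Let $Y$ be uniform on $[0,1]$. Call a smooth $1$-periodic function $p$ **admissible** if it has no zeros, its critical points are nondegenerate, and
$$m_0=\mathbb E[\operatorname{sgn}p'(Y)]>0,\qquad m_1=\mathbb E[p(Y)\operatorname{sgn}p'(Y)]>0.$$
Nondegeneracy implies $\mathbb E|p'(Y)|^{-1/2}<\infty$. An example is
$$p(y)=2+\sin2\pi y-\tfrac14\sin4\pi y.\tag{5}$$
Here $p'$ has simple zeros, and it is positive exactly when $\cos2\pi y>(1-\sqrt3)/2$. So $m_0>0$. Since $p-2$ is odd and $p'$ is even, $m_1=2m_0$.

Fix an admissible $p$. Given $w_1,\dots,w_L\ge M\ge2$ and arbitrary reals $c_k$, define
$$y_L(x)=w_Lx+c_L,\qquad y_k(x)=w_kp(y_{k+1}(x))+c_k,\qquad\Pi=w_1\cdots w_L.$$
Let $X,U,Y',Y_1,\dots,Y_L$ be uniform on $[0,1]$. We take these variables, $Y$ and $\tau$ to be independent. Write $\mathbf y=(y_1,\dots,y_L)$ and $\mathbf Y=(Y_1,\dots,Y_L)$. The **rotation** of $X$ is
$$X'=X+\tau U \pmod 1.$$
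All estimates in this section are uniform in the $w_k$ and $c_k$.

**Lemma 2.** *Let $F$ be a function on $[0,1]\times(\mathbb R/\mathbb Z)^L$ that is bounded by $K$ and $K$-Lipschitz in each variable. For every interval $I\subseteq[0,1]$,*
$$\big|\mathbb E[1_I(X)F(X,\mathbf y(X))]-\mathbb E[1_I(X)F(X,\mathbf Y)]\big|\le CKM^{-1/3}.$$

*Proof.* We may assume that $M$ is large. Let $g$ be either $p$ or the identity, and let $w\ge M$. Let $G(s,y)$ be measurable, bounded by $K$, $1$-periodic in $y$, and $K$-Lipschitz in $s$. We claim that for every real $u$,
$$\Big|\int_IG(s,wg(s)+u)\,ds-\int_I\int_0^1G(s,y)\,dy\,ds\Big|\le CKM^{-1/3}.\tag{6}$$

Remove intervals of length $CM^{-1/3}$ around the finitely many critical points of $g$, so that $|g'|\ge M^{-1/3}$ elsewhere. Cut each remaining component of $I$ into pieces on which $wg$ changes by exactly $1$, and discard the one incomplete piece. All pieces have length at most $M^{-2/3}$.

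On a complete piece, $|g'|$ is constant up to a factor $1+O(M^{-1/3})$. So if $s$ is uniform on that piece, $wg(s)+u$ modulo $1$ has density $1+O(M^{-1/3})$. Freezing the first argument of $G$ on the piece changes $G$ by at most $KM^{-2/3}$. Summing over the pieces proves (6).

The phases $y_1,\dots,y_{k-1}$ are functions of $y_k$ modulo $1$. We can therefore apply (6) with $s=X$ to replace $y_L$ by $Y_L$. Next, condition on $X$ and apply (6) on $[0,1]$ with $s=Y_L$, to replace $y_{L-1}$ by $Y_{L-1}$. Continue down to $y_1$. The same $K$ serves at every step, because (6) requires no regularity in $y$. $\square$

Let $q$ be smooth and $1$-periodic with mean zero. For $0<t\le1$, define
$$A_t(x)=\int_0^1q\big(y_1((x+tu)\bmod1)\big)\,du,\qquad \bar A(y,s)=\int_0^1q(y+su)\,du.$$
Put $D(\mathbf y)=\prod_{j=2}^Lp'(y_j)$ and $N=M^{1/6}$. Empty products equal $1$. Since $q$ has mean zero, $|\bar A(y,s)|\le C\min\{1,|s|^{-1}\}\le C|s|^{-1/2}$. Hence
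$$\mathbb E\big|\bar A(Y_1,t\Pi D(\mathbf Y))\big|\le C(t\Pi)^{-1/2}.\tag{7}$$

**Lemma 3.**

1. *If $t\Pi\le N$, then $\mathbb E\big|A_t(X)-\bar A\big(y_1(X),t\Pi D(\mathbf y(X))\big)\big|\le CM^{-2/3}$.*
2. *If $t\Pi\ge N$, then $\mathbb E|A_t(X)|\le CM^{-1/12}$.*

*Proof.* The chain rule gives $y_1'=\Pi D(\mathbf y)$, and $|y_j'|\le C\Pi/M$ for $j\ge2$. Therefore $|y_1''|\le C\Pi^2/M$. If $t\Pi\le N$, linearizing $y_1$ on $[x,x+t]$ causes an error of at most $CN^2/M$. The event $X>1-t$, on which the interval wraps around, has probability $t\le N/M$. This proves part 1.

If $N/2\le t\Pi\le N$, the function $|\bar A(y_1,t\Pi D(\mathbf y))|$ is $CN$-Lipschitz in $\mathbf y$. Part 1, Lemma 2 and (7) then give
$$\mathbb E|A_t(X)|\le C\big(M^{-2/3}+NM^{-1/3}+N^{-1/2}\big)\le CM^{-1/12}.$$
Any longer arc splits into equal arcs whose length lies in $[N/(2\Pi),N/\Pi]$. The law of $X$ is invariant under shifts modulo $1$, so the triangle inequality proves part 2. $\square$

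The next lemma will control the output layer.

**Lemma 4.** *As $M\to\infty$, the triple $(X,y_1(X),y_1(X'))$, with phases taken modulo $1$, converges in law to $(X,Y,Y')$.*

*Proof.* By the Stone–Weierstrass theorem, it suffices to test against smooth products $F(x,y)q(y')$. For constant $q$, use Lemma 2. For $q$ of mean zero, condition on $\tau$ and use Lemma 3(2). The expectation then has absolute value at most $CM^{-1/12}+C\Pr(\tau<N/\Pi)$. This tends to zero because $N/\Pi\le M^{-5/6}$. $\square$

The hidden layers are driven by the small dependence that remains between the two phases. Define vectors in $\mathbb R^2$ by
$$G_k(x,\mathbf y)=\xi_k\prod_{j=1}^kp'(y_j),\qquad \xi_k=(p(y_{k+1}),1)\ \ (k<L),\qquad \xi_L=(x,1).$$

**Lemma 5.** *As $M\to\infty$,*
$$\mathbb E\big[p(y_1(X'))\,G_k(X,\mathbf y(X))\big]=\frac{g_k+o(1)}{\log^2\Pi}+O(M^{-1/12}).$$
*Here $g_k$ is a positive multiple of $(m_1,m_0)$ for $k<L$, and $g_L$ is a positive multiple of $(\frac12,1)$.*

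*Proof.* We have $\mathbb EG_k(X,\mathbf Y)=0$. So by Lemma 2, we may replace the factor $p(y_1(X'))$ by $q(y_1(X'))$, where $q=p-\mathbb Ep(Y)$. Conditionally on $\tau=t$, the expectation is then
$$\mathbb E[A_t(X)G_k(X,\mathbf y(X))]=\mathbb E[\bar A(Y_1,t\Pi D(\mathbf Y))G_k(X,\mathbf Y)]+O(M^{-1/12}).\tag{8}$$
For $t\Pi\le N$, this equality follows from Lemma 3(1) and Lemma 2. For $t\Pi>N$, both expectations are $O(M^{-1/12})$, by Lemma 3(2) and (7).

We now integrate out $Y_1$. Since $\partial_y\bar A(y,s)=(p(y+s)-p(y))/s$, integration by parts gives, for $s\ne0$,
$$J(s):=\int_0^1\bar A(y,s)p'(y)\,dy=\frac1{2s}\int_0^1\big(p(y+s)-p(y)\big)^2dy.$$
Thus $J$ is odd, $J(s)\ge0$ for $s>0$, and $|J(s)|\le C\min\{|s|,|s|^{-1}\}$. The number $J_*=\int_0^\infty J(s)\,ds/s$ is therefore positive and finite.

Next we integrate out $\tau$. Put $\ell=\log\Pi$. For $d\ne0$,
$$\ell^2\,\mathbb EJ(\tau\Pi d)=\int_{-\ell}^\infty J(de^{-s})\frac{\ell^2}{(1+\ell+s)^2}\,ds.$$
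On the range of integration, $\ell\le(1+\ell+s)(1+|s|)$. So the integrand is dominated by $Ce^{-|s-\log|d||}(1+|s|)^2$. It follows that the integral tends to $J_*\operatorname{sgn}d$ as $\ell\to\infty$, and that its absolute value is at most $C(1+\log^2|d|)$.

This last bound is integrable when $d=D(\mathbf Y)$. Averaging (8) over $\tau$ and applying dominated convergence gives the stated expansion, with
$$g_k=J_*\,\mathbb E\Big[\xi_k\operatorname{sgn}D(\mathbf Y)\prod_{j=2}^kp'(Y_j)\Big].$$
By independence,
$$g_k=J_*(\mathbb E|p'(Y)|)^{k-1}m_0^{L-k-1}(m_1,m_0)\quad(k<L),\qquad g_L=J_*(\mathbb E|p'(Y)|)^{L-1}(\tfrac12,1).\qquad\square$$

## 5 Examples, instability and lower bounds

Fix $L\ge1$, $\lambda>0$ and $\gamma\in(0,1)$. Both examples have a scalar state, one action and one neuron per layer. Every weight and bias is trained. We write $\theta_0=(v,b)$. The frequency $\omega$ is a large constant, chosen last.

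**Problem I.** Take any admissible $p$, such as (5), and let $\sigma(z)=p(\omega z)$. The state space is $[0,1]$, and the transition is the rotation of Section 4. States are sampled from the uniform distribution, which is stationary for this chain. The reward is $r(x)=\lambda1_{\{x<\eta\}}$, where $\eta>0$ is fixed in Section 5.1.

**Problem II.** Let $\chi$ be smooth, with $\chi'>0$, $\chi(y+1)=\chi(y)+1$, $\chi(0)=0$ and $\chi(2/3)=1/2$. Put
$$p(y)=-0.55-0.35\cos(2\pi\chi(y))\in[-0.9,-0.2].$$
Then $m_0=1/3$. Choose $\chi$ close to $1/2$ on most of $(0,2/3)$, and close to $1$ on most of $(2/3,1)$. This makes $m_1$ close to $-\frac23(0.2)+\frac13(0.9)=\frac16$. So $p$ is admissible and $m_1<m_0<3m_1$.

Let $B=41/\gamma$. Take a smooth $\sigma_0$ that equals $p$ on $[0,\infty)$ and $-B$ on $(-\infty,-1]$, and let $\sigma(z)=\sigma_0(\omega z)$. The state space is $[0,1]\cup\{-B\}$, and all rewards are zero. The state $-B$ is absorbing. A state in $[0,1]$ rotates with probability $1/50$, and otherwise jumps to $-B$. The sampled state is $-B$ with probability $1/50$, and otherwise is uniform on $[0,1]$.

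In both problems, $\sigma$ and all its derivatives are bounded. Set $(w_k,c_k)=\omega\theta_k$. Let $\Psi$ be the following set of linear functionals of $(W,u)$:
$$\Psi=\{W\}\ \text{ in Problem I},\qquad\Psi=\{W,\ u-W,\ 3W-u\}\ \text{ in Problem II}.$$
Then $\psi(g_k)>0$ for all $k$ and all $\psi\in\Psi$. We will maintain the condition
$$\psi(\omega\theta_k(n))\ge\sqrt{\omega T(n)}\qquad\text{for all }\psi\in\Psi,\ 1\le k\le L.\tag{H}$$

In Problem II, (H) implies $1\le w_k<c_k<3w_k$. On inputs in $[0,1]$, every preactivation is then positive. On the input $-B$, every neuron outputs $-B$ and every hidden gradient vanishes. So in both problems, (H) gives, for $x\in[0,1]$,
$$Q(x)=v\,p(y_1(x))+b,\qquad\nabla_{\theta_k}Q(x)=\omega vP_k\,G_k(x,\mathbf y(x)),\qquad P_k=\prod_{1\le j<k}w_j.\tag{9}$$
The results of Section 4 apply with $M=\sqrt{\omega T(n)}$.

### 5.1 The output layer behavior

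We first identify the limit of the output layer in Problem I. Put $\phi=(p(Y),1)$, $\phi'=(p(Y'),1)$ and $\Phi=\mathbb E[\phi(\phi-\gamma\phi')^\top]$. Since $p$ is not constant,
$$z^\top\Phi z\ge(1-\gamma)\,\mathbb E\langle z,\phi\rangle^2\ge c\|z\|^2.$$
Define
$$\theta^*=(v^*,b^*)=\frac{\eta\lambda}{2(1-\eta)}\,\Phi^{-1}\,\mathbb E\frac{\phi}{\|\phi\|}.$$

We claim that $v^*\neq0$. Note that $\Phi(0,1)^\top=(1-\gamma)\mathbb E\phi$. If $v^*=0$, then $\mathbb E[\phi/\|\phi\|]$ is parallel to $\mathbb E\phi$. This means that $p(Y)$ and $(1+p(Y)^2)^{-1/2}$ are uncorrelated. That is impossible: $p$ has constant sign, so the second variable is a strictly monotone function of the first.

Let $\rho=|v^*|/2$. Fix $\eta$ so small that $\|\theta_0-\theta^*\|\le\rho$ implies $\|\theta_0\|<\lambda/2$ and
$$2|\langle\theta_0,\gamma\phi'-\phi\rangle|\,\|\phi\|\le\lambda\quad\text{for all values of }\phi,\phi'.\tag{10}$$

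The second condition that we will maintain is
$$\|\theta_0(n)-\theta^*\|\le\rho\ \text{ in Problem I},\qquad -v(n)\ge\lambda T(n)/20\ \text{ in Problem II}.\tag{O}$$
Let $\nu$ be the first time at which (H) or (O) fails.

The set $\mathcal U$ of initial points is defined by three conditions:

- $\|\theta\|<\lambda$;
- $\psi(\theta_k)>c_*$ for all $\psi\in\Psi$ and $k\ge1$;
- $\|\theta_0-\theta^*\|<\rho/2$ in Problem I, and $v<-\lambda/10$ in Problem II.

For a small fixed $c_*>0$, this set is open, nonempty and independent of $\omega$. Below, $\theta(0)\in\mathcal U$. We say that an event is **likely** if its probability is at least $1-C\sum a(n)^2$, where $C$ depends on neither $\theta(0)$ nor the step sizes. By increasing $C$, we may assume that $\sum a(n)^2$ is as small as needed.

**Lemma 6.** *For all large $\omega$, it is likely that (O) holds at every finite time $n\le\nu$. In Problem I, $\theta_0(n)\to\theta^*$ almost surely on $\{\nu=\infty\}$.*

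*Proof.* Consider Problem I at a time $n<\nu$. By (10), a sample with zero reward is not clipped. A rewarded sample has $\delta\ge\lambda/2$, so its clipped gradient is $\lambda(h_1,1)/\|(h_1,1)\|$. By Lemma 4, the conditional mean of the clipped gradient is
$$\eta\lambda\,\mathbb E\frac\phi{\|\phi\|}-2(1-\eta)\Phi\theta_0+o(1)=-2(1-\eta)\Phi(\theta_0-\theta^*)+o(1).$$
The error tends to zero as $\omega T(n)\to\infty$. It does so uniformly over the ball in (O), since the update is affine in $\theta_0$ there.

Writing $d(n)=\|\theta_0(n)-\theta^*\|$, we obtain
$$d(n+1)^2\le d(n)^2+a(n)\big(\epsilon(n)-\kappa d(n)^2\big)+\zeta(n)+\lambda^2a(n)^2.\tag{11}$$
Here $\kappa>0$ is constant, and $\epsilon(n)$ is deterministic and tends to zero as $\omega T(n)\to\infty$. The $\zeta(n)$ are martingale differences bounded by $Ca(n)$, which we set to zero from time $\nu$ on.

Take $\omega$ so large that $\epsilon(n)\le\kappa\rho^2/4$ for all $n$, and assume $\lambda^2\sum a(n)^2\le\rho^2/16$. By (2), it is likely that all partial sums of $\zeta$ are at most $\rho^2/16$ in absolute value. Suppose $n\le\nu$ and $d(n)>\rho/2$. Let $m<n$ be the last earlier time with $d(m)\le\rho/2$. Then $d(m+1)\le3\rho/4$, and the drift term in (11) is nonpositive at times $m+1,\dots,n-1$. Hence
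$$d(n)^2\le(9+2+1)\rho^2/16<\rho^2.$$

On $\{\nu=\infty\}$, the series $\sum\zeta(n)$ converges and $\epsilon(n)\to0$. Since $\sum a(n)=\infty$, (11) forces $\liminf d(n)=0$. Repeating the last argument from a late time, with any smaller radius in place of $\rho$, shows that $d(n)\to0$.

Now consider Problem II at a time $n<\nu$. With probability at least $0.96$, the sample is a jump from $[0,1]$ to $-B$. For such a sample,
$$\delta\ge(\gamma B-1)|v|-|b|\ge2\lambda T-\lambda T\ge\lambda.$$
The gradient is therefore clipped, and $-v$ increases by $a(n)\lambda|h_1|/\sqrt{1+h_1^2}\ge0.19\,a(n)\lambda$. Any other sample decreases $-v$ by at most $a(n)\lambda$. So the conditional mean increase is at least $a(n)\lambda/10$. By (2), it is likely that for all $n\le\nu$,
$$-v(n)\ge\lambda T(n)/10-\lambda/20\ge\lambda T(n)/20.\qquad\square$$

Without clipping, the averaged output dynamics in Problem I would have the equilibrium $(0,\eta\lambda/(1-\gamma))$. Every hidden gradient vanishes there. In this example it is clipping that keeps $v$ away from zero.

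### 5.2 The hidden layer behavior

Let $\beta=1$ in Problem I and $\beta=3$ in Problem II. Write $\Lambda=\Lambda_\beta$.

**Lemma 7.** *For all large $\omega$, it is likely that at every finite time $n\le\nu$, condition (H) holds and $W_k(n)\asymp\Lambda(n)^{2^{k-1}}$ for $1\le k\le L$.*

*Proof.* Until $\omega$ is fixed below, all constants are independent of it. Let $n<\nu$. Condition (O) and Theorem 1 give
$$1+\|\theta_0\|\le C|v|,\qquad v^2\asymp T^{\beta-1}.$$
Condition (H) and Theorem 1 give $\log\Pi\asymp\log(\omega T)$, since the constant in that theorem is polynomial in $\omega$. With $M=\sqrt{\omega T}$, it follows that $M^{-1/12}\log^2\Pi\to0$ as $\omega\to\infty$, uniformly in $n$.

*The drift.* Expand $\delta$ in the expectation of $\delta G_k$. One term is $\gamma v\,p(y_1(X'))G_k$. It comes from the rotation samples, which have a fixed positive probability, and Lemma 5 evaluates it. The remaining terms are multiples of $G_k$, $r(X)G_k$ and $p(y_1(X))G_k$. Since $\mathbb Ep'(Y)=\mathbb E[p(Y)p'(Y)]=0$, Lemma 2 bounds their total contribution by $C|v|M^{-1/3}$.

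By (9) and $\psi(g_k)>0$, we conclude that for large $\omega$ and every $\psi\in\Psi$,
$$\mathbb E[\psi(\Delta_k(n))\mid\mathcal F(n)]\asymp\frac{\omega v^2P_k}{\log^2(\omega T)},\qquad|\psi(\Delta_k(n))|\le C\omega v^2P_k.\tag{12}$$
These estimates hold at every parameter value allowed by (H), (O) and Theorem 1. The individual hidden-layer steps need not be small.

For $n\le\nu$, define
$$\Gamma_{k,\psi}(n)=\psi(\theta_k(0))+\sum_{m<n}a(m)\,\mathbb E[\psi(\Delta_k(m))\mid\mathcal F(m)].$$
Since $P_k\ge1$ and $|v|\ge c$, for large $\omega$ we have
$$\omega\Gamma_{k,\psi}(n)\ge c_*\omega+\frac{c\,\omega^2(T(n)-1)}{\log^2(\omega T(n))}\ge\frac{c\,\omega T(n)}{\log^2(\omega T(n))}\ge2\sqrt{\omega T(n)}.\tag{13}$$
Fix such an $\omega$. Constants may now depend on it.

*The noise.* We prove by induction on $k$ that the following is likely: for all $n\le\nu$ and $\psi\in\Psi$,
$$\Gamma_{k,\psi}(n)\asymp\Lambda(n)^{2^{k-1}},\qquad|\psi(\theta_k(n))-\Gamma_{k,\psi}(n)|\le\tfrac12\Gamma_{k,\psi}(n).\tag{14}$$

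Suppose that (14) holds for the hidden layers $j<k$. Taking $\psi=W$ gives
$$P_k(m)\asymp\Lambda(m)^{2^{k-1}-1}\qquad(m\le\nu).\tag{15}$$
For $k=1$, this is trivial. The drift in (12) is therefore $\asymp\Lambda^{2^{k-1}}/T$, and (1) gives the first half of (14).

For the second half, put
$$\zeta(m)=a(m)\,\frac{\psi(\Delta_k(m))-\mathbb E[\psi(\Delta_k(m))\mid\mathcal F(m)]}{\Lambda(m)^{2^{k-1}}}$$
if $m<\nu$ and the bounds (15) hold at time $m$. Otherwise put $\zeta(m)=0$. These are martingale differences, and (12) gives
$$|\zeta(m)|\le Ca(m)\,T(m)^{\beta-1}/\Lambda(m)\le Ca(m).$$
Fix $\epsilon>0$. By (2), (3) and the induction hypothesis, it is likely that
$$|\psi(\theta_k(n))-\Gamma_{k,\psi}(n)|\le2\epsilon\Lambda(n)^{2^{k-1}}\qquad\text{for all }n\le\nu.$$
Taking $\epsilon$ small completes the induction.

Finally, (13) and (14) imply (H). Taking $\psi=W$ in (14) gives the growth rate. $\square$

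We can now state the main result.

**Theorem 2.** *Let $L\ge1$, $\lambda>0$ and $\gamma\in(0,1)$. For each of Problems I and II, there are a frequency $\omega$, a nonempty open set $\mathcal U\subset\{\|\theta\|<\lambda\}$ and a constant $C$ with the following property. For every $\theta(0)\in\mathcal U$ and all step sizes satisfying Assumption 3, the conclusions below hold with probability at least $1-C\sum a(n)^2$.*

1. *In Problem I, the output layer converges, the Q-values are uniformly bounded, and for all $n$ and $1\le k\le L$,*
$$W_k(n)\asymp\left(\frac{T(n)}{\log^2(8T(n))}\right)^{2^{k-1}}.$$
2. *In Problem II, $\|\theta_0(n)\|\asymp T(n)$, the estimate $Q(-B)$ is at least $\lambda T(n)$, and for all $n$ and $1\le k\le L$,*
$$W_k(n)\asymp\left(\frac{T(n)^3}{\log^2(8T(n))}\right)^{2^{k-1}}.$$

*Consequently, none of the exponents in Theorem 1 can be lowered, for any layer at any depth.*

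*Proof.* On the intersection of the likely events of Lemmas 6 and 7, neither (H) nor (O) can fail at time $\nu$. So $\nu=\infty$, and those lemmas give the growth rates and the convergence. In Problem I, the Q-values are bounded because $\theta_0$ and $\sigma$ are. In Problem II,
$$Q(-B)=B|v|+b\ge(41/20-1)\lambda T\ge\lambda T.\qquad\square$$

Every Robbins–Monro sequence is covered after multiplication by a small constant. The lower bound on the probability of growth tends to one as that constant tends to zero. The same exponents are also optimal for all moments, since Theorem 1 is pathwise and Theorem 2 holds with positive probability.

## 6 Saturating activations

The sigmoid, tanh and Gaussian activations are saturating. The next lemma uses only the bounds on $\sigma$, $\sigma'$ and $z\sigma'(z)$. It therefore also covers tGELU, with one-sided derivatives at its thresholds.

**Lemma 8.** *Let $\sigma$ be saturating, and put $e_k=(3/2)^k$. If $a(n)T(n)^{2e_L-1}$ is bounded, then every run satisfies $\|\theta_k(n)\|=O(T(n)^{e_k})$ for $1\le k\le L$.*

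*Proof.* Suppose that the claim holds for $1\le j<k$. Since $2+\sum_{1\le j<k}e_j=2e_k-1$, Lemma 1 bounds both $\|\Delta_k\|$ and $|\langle\theta_k,\Delta_k\rangle|$ by $CT^{2e_k-1}$. The condition on the step sizes then gives
$$\|\theta_k(n+1)\|^2-\|\theta_k(n)\|^2=2a(n)\langle\theta_k,\Delta_k\rangle+a(n)^2\|\Delta_k\|^2\le Ca(n)T(n)^{2e_k-1}.$$
Summing over $n$ completes the induction. $\square$

For the lower bound, take $Q(x)=v\tanh(Wx+u)+b$ on $[-R,R]$, with one action and zero rewards. State $0$ moves to $R$ with probability $3/4$, and to $-R$ otherwise. Every other state $x$ moves to $R\operatorname{sgn}x$. The sampled state is $R\tau$ or $-R\tau$ with probability $1/400$ each, and is $0$ otherwise.

**Lemma 9.** *Let $\lambda\ge1$ and $1-10^{-5}\le\gamma<1$. There are $R$ and a nonempty open set of initial points in $\{\|\theta\|<\lambda\}$ such that, with probability at least $1-C\sum a(n)^2T(n)^4$,*
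$$v(n)\ge\lambda T(n)/100,\qquad W(n)\ge c\,\frac{T(n)^{3/2}}{\log(8T(n))}\qquad\text{for all }n.$$

*Proof.* Put $\Sigma=\sum a(n)^2T(n)^4$, which we may assume is small. Let $s=RW$ and $h=\tanh u$. For a large constant $s_0$, set $R=20s_0/\lambda$. We start from
$$v>0.7\lambda,\qquad |h-\tfrac12|<\tfrac1{20},\qquad W>\lambda/10.$$
These conditions are compatible with $\|\theta\|<\lambda$, because $\lambda\ge1$. Let $\nu$ be the first time at which one of the following fails:
$$\text{(a) }v\ge0.6\lambda+\lambda(T-1)/100,\qquad\text{(b) }|h-\tfrac12|\le\tfrac1{10},\qquad\text{(c) }s\ge s_0.$$
Before time $\nu$, we have $\lambda T/100\le v\le\lambda T$ and $|b|\le100v$. So for large $s_0$,
$$\delta=v\big(\operatorname{sgn}x'-\tanh(Wx+u)+\epsilon\big),\qquad|\epsilon|\le0.01.$$
We show that each condition fails at a finite time $\nu$ with probability at most $C\Sigma$.

*Condition (a).* At $x=0$, the clipped gradient is a multiple of the unit vector along $(h,1)$. The first coordinate of that vector is at least $0.37$. The multiplier is at least $0.46\lambda$ if $x'=R$, and at least $-\lambda$ otherwise. So, given $x=0$, the mean increase of $v$ is at least $0.035\,a(n)\lambda$. Averaged over all samples, it is at least $a(n)\lambda/100$. Now apply (2) with threshold $\lambda/10$.

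*Condition (b).* Each increment of $u$ has absolute value at most $5a(n)v^2$. Suppose that $\frac1{20}\le|h-\frac12|\le\frac1{10}$. Given $x=0$, the mean increment points towards $h=\frac12$, and its size is at least
$$2(0.64)(0.04)\,a(n)v^2>0.05\,a(n)v^2.$$
The other samples contribute at most $0.025\,a(n)v^2$ to the mean, so they cannot reverse its direction.

Let $f(u)$ be the squared distance from $u$ to the interval $\{|\tanh u-\frac12|\le\frac1{20}\}$. Its derivative is $2$-Lipschitz. Hence, for $n<\nu$,
$$\mathbb E[f(u(n+1))\mid\mathcal F(n)]\le f(u(n))+Ca(n)^2T(n)^4.$$
Since $f(u(0))=0$, we get $\mathbb Ef(u(n\wedge\nu))\le C\Sigma$. Failure of (b) requires $f\ge c$, so Markov's inequality gives the claim.

*Condition (c).* Let $\Delta s$ denote the increment of $s$. It is zero when $x=0$. When $x=\pm R\tau$,
$$\Delta s=2a(n)R^2v^2\,\tau\,\big(1-\tanh(s\tau\pm u)\pm\epsilon\big)\operatorname{sech}^2(s\tau\pm u).$$
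In particular, $|s\,\Delta s|\le Ca(n)T^2$. Define
$$H(y)=\sum_\pm\big(0.99-\tanh(y\pm u)\big)\operatorname{sech}^2(y\pm u).$$
Then $\int_0^\infty H=0.98+h^2>1$. Using the density of $\tau$, we find that as $s\to\infty$,
$$(\log s)^2\,\mathbb E[s\tau H(s\tau)]=\int_0^sH(y)\frac{(\log s)^2}{(1+\log(s/y))^2}\,dy\longrightarrow\int_0^\infty H(y)\,dy.$$
The convergence is uniform in $u$ under (b), because $|H(y)|\le Ce^{-2y}$ and the fraction is at most $(1+|\log y|)^2$. Theorem 1 gives $\log s\le C\log(8T)$. So if $s_0$ is large,
$$\mathbb E[s\,\Delta s\mid\mathcal F(n)]\ge c\,a(n)\Lambda_3(n)/T(n).$$

We have $s(n)^2\ge s(0)^2+2\sum_{m<n}s(m)\Delta s(m)$ and $s(0)>2s_0$. By (2), outside an event of probability $C\Sigma$,
$$s(n)^2\ge2s_0^2+c\sum_{m<n}a(m)\frac{\Lambda_3(m)}{T(m)}\qquad\text{for all }n\le\nu.\tag{16}$$
Also $|\Delta s|\le C\sqrt\Sigma<s_0$, so $s$ cannot change sign. Thus (c) does not fail.

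We conclude that, with probability at least $1-C\Sigma$, we have $\nu=\infty$ and (16) holds. Condition (a) gives the bound on $v$. Equations (16) and (1) give the bound on $W$. $\square$

**Theorem 3.** *Let $a(n)=c(n+1)^{-\alpha}$, with $5/6<\alpha\le1$ and $c$ small. For networks with one hidden layer and a saturating activation, the worst-case growth exponent of the hidden layer in $T(n)$ is exactly $3/2$. It is attained by tanh. For $\alpha=1$ and any depth, the exponent of the $k$-th hidden layer is at most $(3/2)^k$.*

*Proof.* For these step sizes, $\sum a(n)^2T(n)^4$ is finite and tends to zero with $c$. So Lemma 8 with $L=1$ and Lemma 9 both apply. If $\alpha=1$, then $T(n)=O(\log n)$, and Lemma 8 applies at every depth. $\square$

## 7 Conclusions

Output-layer clipping with squashing activations limits the weights of a Deep Q-Network to polynomial growth in the elapsed time. The worst-case exponents, from the output backwards, are exactly $1,3,6,12,\dots$. If the output layer is bounded, the hidden-layer exponents are exactly $1,2,4,8,\dots$. The latter rates occur on-policy and with bounded Q-values, so monitoring the size of the predictions would not reveal them.

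Better guarantees require assumptions beyond those of [1]. Saturation is one such assumption. For the step sizes of Theorem 3, it lowers the exponent of a shallow network from $3$ to exactly $3/2$. We have not determined whether $(3/2)^k$ is sharp for $k\ge2$. Our lower bounds also rely on bootstrapping, and they do not settle the exponents for regression or classification.
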